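# On Priors for the Scale in the Pseudo-joint Asymmetric Laplace Likelihood: A Sharp Condition for Posterior Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sriram, Ramamoorthi and Ghosh (2016) studied posterior consistency for $K$ regression quantiles fitted through a product of asymmetric Laplace densities with fixed scales. They suggested that their theorem would extend to a prior on the scales. We determine how far it does, for independent responses with bounded densities, bounded second moments and identified quantiles. Consider sieve priors that give weight $\pi_j$ to a model of dimension $j$, with a common unknown scale $\sigma$. The posterior is consistent for all such priors and all truths in their support if and only if $(\pi_jE\sigma^{-(K-1)j})^{1/j}\to0$. A similar criterion holds for any joint prior on separate scales. The fixed-scale theorem extends to every scale prior when $K=1$. For $K\ge2$ with equal or i.i.d. scales, it extends only to priors bounded away from zero.

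The failure occurs with standard priors. For parallel quantile curves and well separated design points, a compound Poisson prior with inverse gamma scales is consistent for $K=1$, depends on its intensity for $K=2$, and interpolates the noise for $K\ge3$. For $K\ge2$, a Matérn prior of smoothness $\beta$ in dimension $d$ with log-normal scales is consistent for $\beta>d/2$ and inconsistent for $\beta<d/2$. Replacing each factor $\sigma^{-1}$ by $\sigma^{-\kappa}$ removes all restrictions on the scale prior exactly when $0<\kappa\le1/K$.

*AMS subject classification.* Primary 62G20; Secondary 62G08, 62C10.

*Keywords and phrases.* Asymmetric Laplace density, Bayesian quantile regression, Posterior inconsistency, Pseudo-likelihood, Scale prior.

## 1 Introduction

Regression quantiles at levels $0<\tau_1<\dots<\tau_K<1$ can be fitted together by minimizing

$$\sum_{k=1}^K\sum_{i=1}^n\rho_k(Y_i-Q_k(x_i)),\qquad \rho_k(u)=u(\tau_k-I_{(u\le0)}),\tag{1}$$

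over curves $\mathbf Q=(Q_1,\dots,Q_K)$ that are tied by constraints, such as a common slope (Koenker 1984; Zou and Yuan 2008). For $K=1$, Yu and Moyeed (2001) obtained a Bayesian version by using the asymmetric Laplace density (ALD) as a working likelihood. Sriram et al. (2013) proved its consistency in the linear model, and allowed a prior on the scale of the ALD.

Sriram et al. (2016), henceforth SRG, multiply $K$ such densities and leave the product unnormalized. Their Theorem 1 gives consistency for bounded nonlinear classes under a prior positivity condition and a sieve condition, with the scales held fixed. In their Remark 3 they express the belief that a prior on the scales can be added, and their simulations use one. The product with unknown scales is also used with high-dimensional features (De Leon et al. 2026).

Our aim is to find the exact limits of this extension. Up to a constant factor, we consider the working likelihood

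$$g(y\mid\boldsymbol\mu,\boldsymbol\sigma)=\prod_{k=1}^K\sigma_k^{-\kappa}\exp\{-\rho_k(y-\mu_k)/\sigma_k\},\qquad\kappa>0.\tag{2}$$

The usual product of ALDs has $\kappa=1$. The corresponding display in SRG is printed with $\kappa=0$, a case we treat in Remark 3 below. For a prior $\nu$ on the scales, put $\sigma_{\min}=\min_k\sigma_k$ and

$$r(\boldsymbol\sigma)=\frac{1\wedge\sigma_{\min}}{\prod_k\sigma_k^{\kappa}},\qquad m_n=\int r^n\,d\nu\in(0,\infty].\tag{3}$$

When $\sigma_{\min}\le1$ and the $\mu_k$ coincide, $r$ is the order of the normalizing constant that has been left out. Its role is easy to describe for $\kappa=1$. A curve shared by all levels loses one factor $\sigma$ of prior mass by passing within $\sigma$ of an observation. The likelihood rewards it with $K$ factors $\sigma^{-1}$.

We show that the moments $m_n$ measure the cost of this imbalance exactly. Under Assumptions 1 and 2 below, consistency holds if the prior mass outside the sieve remains superexponentially small after multiplication by $m_n$ (Theorem 1). For priors that put weight $\pi_j$ on dimension $j$, the condition $(\pi_jm_j)^{1/j}\to0$ is necessary and sufficient for consistency over all such priors and truths (Theorem 2). The assumptions of SRG on the curves remain sufficient if and only if $r$ is essentially bounded under $\nu$ (Theorem 3). For $\kappa=1$ and $K\ge2$, this excludes both gamma and inverse gamma scales. Theorems 4 and 5 locate the thresholds for two standard nonparametric priors. Our positive results do not require the curves to be bounded.

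Kleijn and van der Vaart (2006) and Ramamoorthi et al. (2015) study misspecified models that consist of probability densities. For such models, the complement of a sieve can be discarded on the strength of its prior mass alone. This is the step that fails here. Miller (2021) and Syring and Martin (2023) give positive results for composite likelihood posteriors and Gibbs posteriors. We are not aware of an earlier consistency or inconsistency theorem for (2) with $K\ge2$, unknown scales and an infinite-dimensional prior.

We borrow three ideas. Barron et al. (1999) defeat consistency with prior components that fit the sample. Fernández and Steel (1999) show that an exact fit can make the integral over a scale diverge. Tempering a likelihood is due in this context to Walker and Hjort (2001) and, for composite likelihoods, to Ribatet et al. (2012).

Section 2 contains the main results. Section 3 applies them to the theorem of SRG and to the choice of $\kappa$. Section 4 gives the examples, and Section 5 concludes.

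## 2 Main Results

Let $Y_1,Y_2,\dots$ be independent, with non-random covariates $x_1,x_2,\dots$, and let $Q_{0k}(x_i)$ be the $\tau_k$th quantile of $Y_i$. The curves and the scales have independent proper priors $\Pi$ and $\nu$, which do not depend on $n$. The law $\nu$ on $(0,\infty)^K$ is arbitrary, so a common scale is included.

Write $\|u\|_n=n^{-1}\sum_{i\le n}|u_i|$, identifying a curve with its values at $x_1,\dots,x_n$. Define

$$D_n(\mathbf Q)=\sum_k\|Q_k-Q_{0k}\|_n,\qquad L_k(\mathbf Q)=\frac1n\sum_{i\le n}\rho_k(Y_i-Q_k(x_i)).$$

For uniformly bounded curves, convergence in $D_n$ is equivalent to convergence in the empirical $L_2$ metric of SRG. With $t=\min(\tau_1,1-\tau_K)$, we have $t\|Y-Q_k\|_n\le L_k(\mathbf Q)\le\|Y-Q_k\|_n$. The likelihood and its integral over a set $U$ of curves are

$$G_n(\mathbf Q,\boldsymbol\sigma)=\prod_k\big\{\sigma_k^{-\kappa}e^{-L_k(\mathbf Q)/\sigma_k}\big\}^n,\qquad I_n(U)=\int_U\int G_n\,d\nu\,d\Pi.\tag{4}$$

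Let $I_n$ be the integral over all curves. We call the posterior *consistent* if, almost surely, $I_n<\infty$ for all large $n$ and $I_n(D_n>\epsilon)/I_n\to0$ for every $\epsilon>0$.

A nonnegative sequence $a_n$ is *negligible* if $a_n^{1/n}\to0$. We use the convention $0\cdot\infty=0$. For nonnegative random variables $Z_n$, Markov's inequality and the Borel–Cantelli lemma give $Z_n\le n^2EZ_n$ eventually, almost surely. In particular, $Z_n$ is almost surely negligible if $EZ_n$ is negligible.

The first assumption concerns the true distribution. Put $e_{ik}=Y_i-Q_{0k}(x_i)$.

ASSUMPTION 1.

*(a) The $Y_i$ have densities bounded by a constant $C_0$, $\sup_iEY_i^2<\infty$, and the $Q_{0k}$ are bounded.*

*(b) For every $\epsilon>0$,*
$$c(\epsilon):=\inf_{i,k}\min\{P(0<e_{ik}\le\epsilon),\,P(-\epsilon<e_{ik}\le0)\}>0.$$

Part (a) keeps the fitted scales at the truth away from zero and infinity. Part (b) is not listed by SRG, but some such condition is needed to identify the quantiles. The next assumption is the one that SRG use to verify their Kullback–Leibler condition.

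ASSUMPTION 2. *Every supnorm neighborhood of $\mathbf Q_0$ has positive probability under $\Pi$.*

For a set $W$ of curves, let $N_n(\delta,T,W)$ be the maximum over $k$ of the number of $\|\cdot\|_n$-balls of radius $\delta$ needed to cover $\{Q_k:\mathbf Q\in W,\ \|Q_k\|_n\le T\}$.

ASSUMPTION 3. *There are sets $W_n$ such that $\Pi(W_n^c)$ is negligible and $\log N_n(\delta,T,W_n)=o(n)$ for all $\delta,T>0$.*

The sieve condition of SRG implies Assumption 3, by a diagonal argument over their constants $b$, $c$ and $\delta$.

We shall use three elementary bounds. First, $\sup_\sigma\sigma^{-\kappa}e^{-L/\sigma}=(\kappa/(eL))^\kappa$, so

$$G_n(\mathbf Q,\boldsymbol\sigma)\le\Big(\frac{\kappa}{et\delta}\Big)^{\kappa Kn}\quad\text{whenever }\min_k\|Y-Q_k\|_n\ge\delta.\tag{5}$$

Second, keep only the exponential factor in (2) that has the smallest scale. Its expectation is at most $\min(1,C_0\sigma_{\min}/t^2)$. With $C_2=\max(1,C_0/t^2)$, independence gives

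$$EG_n(\mathbf Q,\boldsymbol\sigma)\le C_2^n\,r(\boldsymbol\sigma)^n.\tag{6}$$

Third, a $\|\cdot\|_n$-ball of radius $\delta$ has volume $(2n\delta)^n/n!$. Hence, for fixed $q\in\mathbb R^n$,

$$P(\|Y-q\|_n\le\delta)\le(2eC_0\delta)^n.\tag{7}$$

The following lemma controls the denominator and the sieve, for any $\nu$.

LEMMA 1. *Suppose Assumptions 1–3 hold. There are constants $0<\ell_0<\ell_1$ that depend on neither prior, and a constant $C_1\ge1$ that does not depend on $\Pi$, such that almost surely:*

*(a) for large $n$, $\|Y\|_n\le\ell_1$, $\ell_0\le L_k(\mathbf Q_0)\le\ell_1$ for all $k$, and $I_n\ge e^{-C_1n}$;*

*(b) for large $n$, $L_k(\mathbf Q)\ge\ell_0/2$ for all $\mathbf Q\in W_n$ and all $k$;*

*(c) $I_n(W_n\cap\{D_n>\epsilon\})/I_n\to0$ for every $\epsilon>0$.*

The proof is in Appendix A. By (b) and (5), $I_n(W_n)$ is eventually finite. The posterior is therefore consistent as soon as

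$$I_n(W_n^c)\le e^{-2C_1n}\quad\text{for all large }n,\text{ almost surely}.\tag{8}$$

THEOREM 1. *Under Assumptions 1–3, the posterior is consistent if $\Pi(W_n^c)\,m_n$ is negligible.*

PROOF. By (6), $EI_n(W_n^c)\le C_2^n\Pi(W_n^c)m_n$. This is negligible, so (8) holds. ∎

For priors on dimension, a finer argument gives the exact condition. We call $\Pi=\sum_{j\ge1}\pi_j\Pi_j$ a *sieve prior with weights $\pi$* if each $\Pi_j$ is carried by a set $\mathcal G_j$ and, for every $T$, there is a constant $C_T\ge e$ such that

$$N_n(\delta,T,\mathcal G_j)\le\Big(\frac{C_Tn}{j\delta}\Big)^j,\qquad1\le j\le n,\quad0<\delta\le1.\tag{9}$$

A ball of radius $T$ in a $j$-dimensional normed space is covered by $(1+2T/\delta)^j$ balls of radius $\delta$. Thus (9) holds if each $Q_k$ ranges over a linear space of dimension at most $j$. It also holds for step functions on an interval with $j$ pieces and free jump points. Their traces on the design lie in at most $(en/j)^j$ such spaces.

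A sieve prior with negligible weights satisfies Assumption 3. Indeed, $\sum_{j>n/l}\pi_j$ is negligible for each $l$. So there are positive integers $j_n=o(n)$ for which $\sum_{j>j_n}\pi_j$ is negligible. By (9), the sets $W_n=\bigcup_{j\le j_n}\mathcal G_j$ have entropy $o(n)$.

PROPOSITION 1. *Let Assumptions 1 and 2 hold, and let $\Pi$ be a sieve prior with negligible weights. There is $\theta_0>0$, not depending on the weights, such that the posterior is consistent if $\limsup_j(\pi_jm_j)^{1/j}<\theta_0$.*

PROOF. We first bound how closely a model of dimension $j<n$ can fit the data. Put

$$\delta_{nj}=\exp\{-Hn/(n-j)\},$$

where $H$ is a large constant, and let $T=\ell_1+1$. If $\|Y\|_n\le\ell_1$, any curve within $\delta_{nj}$ of $Y$ has norm at most $T$. Fix $j$ and $k$, and write $\delta=\delta_{nj}$. By (7), (9) and $(n/j)^j\le e^n$, the probability that $Y$ is within $\delta$ of such a curve $Q_k$ from $\mathcal G_j$ is at most

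$$\Big(\frac{C_Tn}{j\delta}\Big)^j(4eC_0\delta)^n\le(4e^2C_0C_T)^n\delta^{n-j}=(4e^2C_0C_Te^{-H})^n.$$

For $H$ large, this is summable over $k$, $j<n$ and $n$. Hence, almost surely for large $n$,

$$\|Y-Q_k\|_n>\delta_{nj}\quad\text{for all }j<n,\ \mathbf Q\in\mathcal G_j\text{ and }k.\tag{10}$$

Increase $H$, if necessary, so that every $\delta\le e^{-H}$ satisfies

$$\delta\le t/\kappa\quad\text{and}\quad\delta^{-2\kappa}e^{-t/\delta}\Big(\frac{\kappa}{et\delta}\Big)^{\kappa(K-1)}\le1.$$

Now $I_n(W_n^c)\le\sum_{j>j_n}\pi_j\iint G_n\,d\nu\,d\Pi_j$. We divide the right side into four parts.

*Part 1: $j_n<j\le n/2$.* Here $\delta_{nj}\ge e^{-2H}$. By (5) and (10), $G_n\le C^n$ for a constant $C$. This part is at most $C^n\sum_{j>j_n}\pi_j$, which is negligible.

*Part 2: $n/2<j<n$ and $\sigma_{\min}<\delta_{nj}^2$.* Write $\delta=\delta_{nj}$. By (10), every $L_k$ is at least $t\delta$. The function $\sigma^{-\kappa}e^{-t\delta/\sigma}$ increases on $(0,\delta^2]$, so the factor in (4) with the smallest scale is at most $(\delta^{-2\kappa}e^{-t/\delta})^n$. Each other factor is at most $(\kappa/(et\delta))^{\kappa n}$. Thus $G_n\le1$, and this part is negligible.

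*Part 3: $n/2<j<n$ and $\sigma_{\min}\ge\delta_{nj}^2$.* Here $r\le\delta_{nj}^{-2K\kappa}$, so

$$r^n\le r^j\,\delta_{nj}^{-2K\kappa(n-j)}=r^je^{2K\kappa Hn}.$$

By (6), this part has expectation at most $(C_2e^{2K\kappa H})^n\sum_{j>n/2}\pi_jm_j$.

*Part 4: $j\ge n$.* Since $r^n\le1+r^j$, this part has expectation at most $C_2^n\sum_{j\ge n}\pi_j(1+m_j)$.

Choose $\theta_0\le1/2$ with $C_2e^{2K\kappa H}\theta_0^{1/2}\le e^{-3C_1}$. For large $n$, the hypothesis gives $\sum_{j>n/2}\pi_jm_j\le2\theta_0^{n/2}$. Parts 3 and 4 then have total expectation $O(e^{-3C_1n})$, and (8) follows. ∎

THEOREM 2. *Fix $K$, $\kappa$, $\nu$ and a probability distribution $\pi$ on the positive integers. The following are equivalent.*

*(i) $(\pi_jm_j)^{1/j}\to0$.*

*(ii) The posterior is consistent for every design, every truth and every sieve prior with weights $\pi$ that satisfy Assumptions 1 and 2.*

*If (i) fails, then for any sequence of distinct design points in $[0,1]$ there is a counterexample to (ii) with bounded i.i.d. responses and uniformly bounded curves $Q_1\le\dots\le Q_K$.*

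PROOF. By Jensen's inequality, $m_j\ge(\int r\wedge1\,d\nu)^j$. So (i) makes the weights negligible, and (ii) follows from Proposition 1.

Suppose (i) fails. There is $\theta>0$ such that $\pi_nm_n\ge\theta^n$ along a subsequence. Put $\omega=(1-\tau_K)/2$, and let the $Y_i$ be i.i.d. with density

$$p_0=(1-\omega)I_{[0,1]}+\omega I_{[M,M+1]},$$

where $M>2/\omega$ will be chosen below. The true quantiles are the constants $\tau_k/(1-\omega)\in(0,1)$, and Assumption 1 holds.

Partition $[0,1]$ into $j$ cells according to the nearest of $x_1,\dots,x_j$. Let $\eta$ be constant on each cell, with values drawn independently from $p_0$. Let $\Pi_j$ be the equal mixture of the point mass at $\mathbf Q_0$ and the law of $(\eta,\dots,\eta)$. Then (9) and Assumption 2 hold, and the curves are ordered and bounded by $M+1$.

Let $y$ be in the support of $p_0$, and put $s=1\wedge\sigma_{\min}$. The support contains an interval of length $s/2$ with endpoint $y$. For $v$ in this interval, $p_0(v)\ge\omega$ and $\sum_k\rho_k(y-v)/\sigma_k\le K/2$. Therefore

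$$\int g\big(y\mid(v,\dots,v),\boldsymbol\sigma\big)\,p_0(v)\,dv\ge c_1r(\boldsymbol\sigma),\qquad c_1=\tfrac12\omega e^{-K/2}.$$

Under the second component of $\Pi_n$, the values $\eta(x_1),\dots,\eta(x_n)$ are independent. Along the subsequence we obtain

$$I_n\ge\tfrac12\pi_nc_1^nm_n\ge\tfrac12(c_1\theta)^n.$$

The constant $c_1$ does not depend on $M$.

On the other hand, $\|Y\|_n\ge\omega M$ eventually, almost surely. If $D_n(\mathbf Q)\le1$, then $\|Q_k\|_n\le2$, so $\|Y-Q_k\|_n\ge\omega M-2$ for every $k$. By (5), we can choose $M$ so large that $I_n(D_n\le1)\le(c_1\theta/2)^n$. At each large $n$ in the subsequence, either $I_n=\infty$ or the posterior gives $\{D_n\le1\}$ probability at most $2^{1-n}$. ∎

REMARK 1 (Parametric models). If $\pi$ has finite support, then (i) holds for every $\nu$. This covers linear models, and models that are Lipschitz in supnorm over a compact Euclidean parameter set. For these, the extension anticipated by SRG is valid with any $\kappa>0$ and any scale prior.

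REMARK 2 (A common scale). If $\kappa=1$ and the scales all equal $\sigma$, then $m_j$ differs from $E\sigma^{-(K-1)j}$ by at most $1$. Condition (i) becomes

$$\big(\pi_j\,E\sigma^{-(K-1)j}\big)^{1/j}\to0.$$

For $K=1$ this only asks that the dimension have a superexponential tail. For $K\ge2$ and a gamma prior on $\sigma$, it forces the dimension to be bounded.

## 3 The Usual Versus a Tempered Scale Factor

We now ask for which $\nu$ the fixed-scale theorem extends with no further condition on $\Pi$.

THEOREM 3. *Fix $K$, $\kappa>0$ and $\nu$. Assumptions 1–3 imply consistency if and only if $r$ is essentially bounded under $\nu$. If it is not, there is a counterexample that also satisfies Assumptions 1–3 of SRG. In particular:*

*(a) if $\kappa\le1/K$, the implication holds for every $\nu$;*

*(b) if $\kappa>1/K$ and the scales are equal or i.i.d. with marginal law $\nu_1$, it holds if and only if $0$ is not in the support of $\nu_1$.*

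PROOF. If $r$ is essentially bounded, then $m_n\le C^n$ and Theorem 1 applies.

Otherwise $m_j^{1/j}\to\infty$. Take $\pi_j\propto1/\min(m_j,j^j)$. These weights are negligible, but $\liminf(\pi_jm_j)^{1/j}\ge1$. So the prior constructed in Theorem 2 is inconsistent, although it satisfies Assumption 3.

That prior has an atom at $\mathbf Q_0$ and is carried by uniformly bounded functions on $[0,1]$. This gives the first two assumptions of SRG. Its first $j_n$ components can be covered by $j_n(C/\delta)^{j_n}=e^{o(n)}$ supnorm balls of radius $\delta$, which gives the third.

For (a), put $s=1\wedge\sigma_{\min}$. Then $r\le s^{1-K\kappa}\le1$.

For (b), $r$ is bounded if the scales are bounded away from zero. If they are not, there are arbitrarily small $s$ with $\nu([s,2s]^K)>0$. On this cube $r\ge2^{-K\kappa}s^{1-K\kappa}$, which tends to infinity as $s\to0$. ∎

With the usual value $\kappa=1$, a single quantile can therefore be fitted with any scale prior, while two quantiles cannot. The value $\kappa=1/K$ removes the restriction and keeps the inverse gamma prior conjugate. Up to a rescaling of $\boldsymbol\sigma$, it replaces the product of the ALDs by their geometric mean.

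REMARK 3 (The case $\kappa=0$). Display (12) of SRG omits the factors $\sigma_k^{-1}$. Read literally, it does not allow arbitrary scale priors either. With a common inverse gamma scale of shape $a$ and scale $b$, the posterior of $\mathbf Q$ is proportional to

$$\Big\{b+n\sum_kL_k(\mathbf Q)\Big\}^{-a}\,d\Pi(\mathbf Q).$$

Take i.i.d. responses satisfying Assumption 1, and a uniform prior on constant curves in a compact box around $\mathbf Q_0$. By the uniform law of large numbers, $\sum_kL_k$ eventually lies between two positive constants on the whole box. The posterior then stays within constant multiples of the prior, and is inconsistent. So, among $\kappa\ge0$, every scale prior is allowed exactly when $0<\kappa\le1/K$.

## 4 Examples

The counterexample in Theorem 2 is tailored to $\pi$ and $\nu$. We now show that standard priors fail as well, and do so at every truth in a standard regression model.

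Throughout this section, $\kappa=1$ and

$$Y_i=\eta_0(x_i)+\varepsilon_i,$$

where $\eta_0$ is continuous on $[0,1]^d$. The errors are i.i.d. with finite variance. Their density is bounded, and is positive and continuous at each of the $K$ quantiles. Thus Assumption 1 holds. The design satisfies $|x_i-x_{i'}|\ge c_0n^{-1/d}$ for $i<i'\le n$, as it does when successive dyadic grids are enumerated.

The working model has parallel curves

$$Q_k=\alpha_k+\eta,$$

where $\alpha_1<\dots<\alpha_K$ are ordered independent standard normals, independent of $\eta$. The scales are either equal or independent, with marginal law $\nu_1$. In both cases $r\le\sigma_{\min}^{-(K-1)}$, so

$$m_n\le K\int\sigma^{-(K-1)n}\,d\nu_1(\sigma).\tag{11}$$

By (6), the posterior is almost surely proper whenever this bound is finite.

We say that the posterior *collapses* if, almost surely,

$$I_n\big(\min_k\|Y-Q_k\|_n\ge\delta\big)/I_n\to0\quad\text{for every }\delta>0.$$

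The curve $\eta$ then interpolates the data, up to an additive constant and a vanishing average error. A collapsing posterior is inconsistent, because $\|Y-Q_{0k}\|_n\ge\ell_0$ eventually.

Under Assumptions 1–3, Lemma 1(b) and (5) bound the numerator above by $C_3^n$ plus a negligible sequence, where $C_3=(2/(et\ell_0))^K$. Hence the posterior collapses if

$$\liminf_nI_n^{1/n}>C_3\quad\text{almost surely}.\tag{12}$$

The next lemma provides the required lower bound.

LEMMA 2. *Suppose the prior law of $(\eta(x_1),\dots,\eta(x_n))$ has an absolutely continuous part with density at least $w_n$ on $\{y:\max_i|y_i-Y_i|\le1\}$. Then, for every $0<s\le1$,*

$$I_n\ge(6e^2)^{-Kn}\,w_n\,s^{K-(K-1)n}\,\nu_1([s,2s])^K.\tag{13}$$

PROOF. Consider the three events

$$\max_i|\eta(x_i)-Y_i|\le s,\qquad\max_k|\alpha_k|\le s,\qquad\boldsymbol\sigma\in[s,2s]^K.$$

They are independent under the prior. Their probabilities are at least $w_n(2s)^n$, $(s/3)^K$ and $\nu_1([s,2s])^K$, respectively. On their intersection every $L_k\le2s$, so $G_n\ge(2s)^{-Kn}e^{-2Kn}$. Multiplying these bounds gives (13). ∎

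### 4.1. Example 1: Random Step Functions with Inverse Gamma Scales

Let $d=1$. With probability $\pi_j$, the function $\eta$ has $j$ pieces, with $j-1$ independent uniform jump points and independent standard normal heights. This is a sieve prior. It satisfies Assumption 2 if $\pi$ has infinite support. When $j-1$ is Poisson with mean $\lambda$, the jumps form a Poisson process of intensity $\lambda$; we call this the compound Poisson prior.

THEOREM 4. *In this model, let $\nu_1$ be any inverse gamma distribution.*

*(a) Suppose $\log\pi_j\sim-Aj\log j$ with $A>0$. The posterior is consistent if $K<A+1$ and collapses if $K>A+1$.*

*(b) For the compound Poisson prior, it is consistent if $K=1$ and collapses if $K\ge3$. If $K=2$, there are $0<\lambda_0\le\lambda_1<\infty$, depending on the truth, the design and $\nu_1$, such that it is consistent for $\lambda<\lambda_0$ and collapses for $\lambda>\lambda_1$.*

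PROOF. Below, $C$ denotes constants that do not depend on $\pi$. An inverse gamma variable with shape $a$ and scale $b$ has $E\sigma^{-q}=\Gamma(a+q)/(\Gamma(a)b^q)$. So (11) gives

$$m_j\le C^jj^{(K-1)j}.$$

If $K<A+1$, Theorem 2 yields consistency. Poisson weights have $A=1$ and $\pi_j^{1/j}\sim e\lambda/j$. For $K=2$ this gives $\limsup(\pi_jm_j)^{1/j}\le Ce\lambda$, and Proposition 1 applies when $\lambda$ is small.

For the lower bound, condition on $n$ pieces. With probability at least $(n-1)!\,(c_0/n)^{n-1}\ge e^{-Cn}$, each gap between consecutive design points contains one jump. The values $\eta(x_i)$ are then independent standard normals. Since $\sum_{i\le n}Y_i^2\le Cn$ eventually, Lemma 2 applies with $w_n=\pi_ne^{-Cn}$.

Take $s=1/n$, for which $\nu_1([s,2s])\ge e^{-Cn}$. Then (13) gives, almost surely for large $n$,

$$I_n^{1/n}\ge e^{-C}\,\pi_n^{1/n}\,n^{K-1}.$$

The right side tends to infinity if $K>A+1$. For Poisson weights and $K=2$, it tends to $e^{1-C}\lambda$. Criterion (12) completes the proof. ∎

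Thus the compound Poisson prior recovers each of the three quartiles when they are fitted one at a time. It loses them when they are fitted jointly, although the constraint of parallel curves is true.

### 4.2. Example 2: Matérn Processes

Let $\eta$ be a centered stationary Gaussian process with spectral density proportional to $(1+|\xi|^2)^{-(\beta+d/2)}$, where $\beta>0$. Put $p=1+2\beta/d$. Let $\mathbb H_1$ be the unit ball of its reproducing kernel Hilbert space on $[0,1]^d$, and let $\mathbb B_1$ be the unit ball of $C[0,1]^d$. We use the following standard facts.

- The process has full support in $C[0,1]^d$. The set $\mathbb H_1$ is bounded in supnorm, and its supnorm entropy at radius $\delta$ is at most $C\delta^{-2/p}$ (see van der Vaart and van Zanten 2011).
- For fixed $\delta>0$ and all large $R$, Borell's inequality gives $P(\eta\notin R\mathbb H_1+\delta\mathbb B_1)\le e^{-R^2/4}$ (van der Vaart and van Zanten 2008, Theorem 5.1).
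- At points separated by at least $q\le1$, the covariance matrix has smallest eigenvalue at least $cq^{2\beta}$, for a constant $c>0$ (Wendland 2005, Theorem 12.3).

THEOREM 5. *In this model, the posterior is consistent for every $\nu_1$ if $K=1$. Let $K\ge2$.*

*(a) If $\nu_1$ is inverse gamma, the posterior is consistent.*

*(b) Let $\nu_1$ be log-normal, with $\operatorname{Var}(\log\sigma)=v$. The posterior is consistent if $\beta>d/2$ and collapses if $\beta<d/2$. If $\beta=d/2$, it is consistent for all sufficiently small $v$ and collapses for all sufficiently large $v$.*

*(c) Suppose $\nu_1([s,2s])\ge cs^a$ for some $c,a>0$ and all small $s$, as for gamma and half-Cauchy priors. Then $I_n=\infty$ for every data set once $(K-1)n>K(1+a)$.*

PROOF. Assumption 2 follows from full support. For $\zeta,\delta\in(0,1]$, let $W_n(\zeta,\delta)$ consist of the curves $(\alpha_k+\eta)_k$ with $\eta\in\zeta n^{p/2}\mathbb H_1+\delta\mathbb B_1$. On this set, $\|Q_k\|_n\le T$ implies $|\alpha_k|=O(n^{p/2})$. Covering $\eta$ and $\alpha_k$ separately, we obtain for large $n$

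$$\log N_n\big(3\delta,T,W_n(\zeta,\delta)\big)\le C(\zeta/\delta)^{2/p}n+O(\log n),\qquad\Pi\big(W_n(\zeta,\delta)^c\big)\le e^{-\zeta^2n^p/4}.\tag{14}$$

Since $p>1$, taking $\delta=1/l$ and $\zeta=1/l^2$, with $l\to\infty$ slowly, gives sets $W_n$ that satisfy Assumption 3.

Next take $W_n'=W_n(\delta,\delta)$ with $\delta$ fixed. By (7) and (14), the probability that $Y$ is within $\delta$ of a curve from $W_n'$ of norm at most $\ell_1+1$ is at most $n^{O(1)}(8e^{C+1}C_0\delta)^n$. Fix $\delta$ so small that this is summable; the choice does not involve $\nu_1$. Then (5) shows that $I_n(W_n^c\cap W_n')$ is almost surely negligible. Also, by (6),

$$EI_n\big((W_n')^c\big)\le C_2^n\,m_n\,e^{-\delta^2n^p/4}.$$

So (8) holds whenever

$$\limsup_nn^{-p}\log m_n<\delta^2/4.$$

By (11), $m_n\le1$ if $K=1$, and $\log m_n\le O(n\log n)$ for inverse gamma scales. For log-normal scales,

$$\log m_n\le\tfrac12v(K-1)^2n^2+O(n).$$

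Since $p>2$ exactly when $\beta>d/2$, all the consistency statements follow.

For the remaining statements, the covariance matrix of $(\eta(x_i))_{i\le n}$ has smallest eigenvalue at least $cn^{-2\beta/d}$. Its determinant is at most $C^n$, by Hadamard's inequality. So Lemma 2 applies with some $w_n>0$ for every data set, and almost surely with $w_n=e^{-Cn^p}$ for large $n$. Here $C$ does not depend on $\nu_1$.

In case (c), let $s\to0$ in (13). In case (b), take $s=e^{-un}$, for which $\log\nu_1([s,2s])\ge-u^2n^2/(2v)-O(n)$. With $u=v(K-1)/K$, (13) gives

$$\log I_n\ge\frac{v(K-1)^2}{2K}\,n^2-Cn^p-O(n).$$

Thus (12) holds if $p<2$, or if $p=2$ and $v$ is large. ∎

The simulations of SRG use three quantiles and independent gamma scales of shape 10. Their models are parametric, so Theorem 5 does not affect them. If the same scale prior is combined with the Matérn model above, the posterior does not exist for any $n\ge17$.

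## 5 Conclusion

Leaving the product of ALDs unnormalized preserves the target quantiles. Once the scales are unknown, however, the omitted constant is unbounded, and the prior must compensate for it. For sieve priors, the exact requirement is $(\pi_jm_j)^{1/j}\to0$. Under Assumptions 1–3, the difficulty disappears if the scales are bounded away from zero or if $0<\kappa\le1/K$. We have not determined the critical constants in Theorems 4(b) and 5(b), and our results do not address contraction rates or the coverage of credible sets.

## Appendix

### A Details of the Proof of Lemma 1

*Part (a).* The bound on the densities gives $E|e_{ik}|\ge1/(4C_0)$. Kolmogorov's strong law applies to $|Y_i|$ and to $|e_{ik}|$, since their second moments are bounded. This gives the bounds on $\|Y\|_n$ and $L_k(\mathbf Q_0)$, with $\ell_0=t/(5C_0)$ and a suitable $\ell_1$.

Choose $B_0\ge1$ with $\nu([1/B_0,B_0]^K)>0$. Suppose $\boldsymbol\sigma$ is in this cube and each $Q_k$ is within supnorm distance $1$ of $Q_{0k}$. Then

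$$G_n\ge\big(B_0^{-\kappa}e^{-B_0(\ell_1+1)}\big)^{Kn}.$$

Assumption 2 now gives the bound on $I_n$. The prior mass of the neighborhood affects only how large $n$ must be.

*Part (b).* Fix $k$ and an integer $T\ge1$. For $u\in\mathbb R$, let $\bar u$ be its projection on $[-T,T]$. The identity $\rho_k(z-u)-\rho_k(z)=\int_0^u(I_{(z\le s)}-\tau_k)\,ds$ gives

$$\rho_k(z-u)\ge\rho_k(z-\bar u)+t(|u|-T)_+-(|z|-T)_+.$$

For $0<\epsilon\le1$, the same identity and Assumption 1(b) give

$$E\{\rho_k(e_{ik}-\bar u)-\rho_k(e_{ik})\}\ge c(\epsilon)(|\bar u|-\epsilon)_+.$$

Now let $u_i=Q_k(x_i)-Q_{0k}(x_i)$, and let $Z_n(u)$ be the centered average of the variables $\rho_k(e_{ik}-\bar u_i)-\rho_k(e_{ik})$. Since $c(\epsilon)\le t$, the last two displays and Jensen's inequality yield

$$L_k(\mathbf Q)-L_k(\mathbf Q_0)\ge c(\epsilon)(\|u\|_n-\epsilon)_+-|Z_n(u)|-\frac1n\sum_{i\le n}(|e_{ik}|-T)_+.\tag{15}$$

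Put $T_0=\ell_1+(\ell_1+1)/t$. The map $Z_n$ is 2-Lipschitz for $\|\cdot\|_n$, and Hoeffding's inequality gives

$$P(|Z_n(u)|>\delta)\le2e^{-n\delta^2/(2T^2)}.$$

Apply this at the $e^{o(n)}$ centers supplied by Assumption 3. The Borel–Cantelli lemma shows that $Z_n(u)\to0$ almost surely, uniformly over $\mathbf Q\in W_n$ with $\|Q_k\|_n\le T_0$. By the strong law, the last average in (15) has limit superior at most $\sup_iEe_{ik}^2/T$, and $T$ is arbitrary.

If instead $\|Q_k\|_n>T_0$, then for large $n$

$$L_k(\mathbf Q)\ge t(T_0-\ell_1)\ge L_k(\mathbf Q_0)+1.$$

Hence there are random $\xi_n\ge0$, tending to zero almost surely, such that for large $n$

$$L_k(\mathbf Q)-L_k(\mathbf Q_0)\ge\min\big\{1,\ c(\epsilon)(\|Q_k-Q_{0k}\|_n-\epsilon)_+\big\}-\xi_n\tag{16}$$

for all $\mathbf Q\in W_n$, all $k$ and all $\epsilon\in(0,1]$. This proves (b).

*Part (c).* Let $S=[1/B,B]^K$ with $B\ge B_0$. For $\mathbf Q\in W_n$ and $\boldsymbol\sigma\notin S$, part (b) gives

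$$G_n^{1/n}\le\Big(\frac{2\kappa}{e\ell_0}\Big)^{\kappa(K-1)}\sup_{s\notin[1/B,B]}s^{-\kappa}e^{-\ell_0/(2s)}.$$

Because $\kappa>0$, the right side tends to zero as $B\to\infty$. Fix $B$ so that it is at most $e^{-2C_1}$. By (a), scales outside $S$ contribute at most $e^{-C_1n}$ to the ratio in (c).

It remains to treat $\boldsymbol\sigma\in S$. Put $\epsilon'=\min(1,\epsilon/(2K))$ and $\Delta=\min(1,c(\epsilon')\epsilon')$. If $\mathbf Q\in W_n$ and $D_n(\mathbf Q)>\epsilon$, then $\|Q_k-Q_{0k}\|_n>2\epsilon'$ for some $k$. By (16),

$$G_n(\mathbf Q,\boldsymbol\sigma)\le G_n(\mathbf Q_0,\boldsymbol\sigma)\exp\{-n\Delta/B+nKB\xi_n\}.$$

Let $U$ be the set on which every $Q_k$ is within supnorm distance $\Delta/(2KB^2)$ of $Q_{0k}$. Since $\rho_k$ is 1-Lipschitz,

$$I_n\ge\Pi(U)\,e^{-n\Delta/(2B)}\int_SG_n(\mathbf Q_0,\boldsymbol\sigma)\,d\nu.$$

The last integral is positive and finite. So scales in $S$ contribute at most $\Pi(U)^{-1}\exp\{-n\Delta/(2B)+nKB\xi_n\}$ to the ratio, and this tends to zero. ∎

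## References

BARRON, A., SCHERVISH, M.J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536–561.

DE LEON, A., PRADO, R. and SANSÓ, B. (2026). Bayesian quantile deep echo state networks for nonlinear time series. arXiv:2609.17579.

FERNÁNDEZ, C. and STEEL, M.F.J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. *Biometrika* **86**, 153–167.

KLEIJN, B.J.K. and VAN DER VAART, A.W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34**, 837–877.

KOENKER, R. (1984). A note on L-estimates for linear models. *Statist. Probab. Lett.* **2**, 323–325.

MILLER, J.W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* **22**(168), 1–53.

RAMAMOORTHI, R.V., SRIRAM, K. and MARTIN, R. (2015). On posterior concentration in misspecified models. *Bayesian Anal.* **10**, 759–789.

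RIBATET, M., COOLEY, D. and DAVISON, A.C. (2012). Bayesian inference from composite likelihoods, with an application to spatial extremes. *Statist. Sinica* **22**, 813–845.

SRIRAM, K., RAMAMOORTHI, R.V. and GHOSH, P. (2013). Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density. *Bayesian Anal.* **8**, 479–504.

SRIRAM, K., RAMAMOORTHI, R.V. and GHOSH, P. (2016). On Bayesian quantile regression using a pseudo-joint asymmetric Laplace likelihood. *Sankhyā A* **78**, 87–104.

SYRING, N. and MARTIN, R. (2023). Gibbs posterior concentration rates under sub-exponential type losses. *Bernoulli* **29**, 1080–1108.

VAN DER VAART, A.W. and VAN ZANTEN, J.H. (2008). Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections* **3**, 200–222.

VAN DER VAART, A.W. and VAN ZANTEN, J.H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* **12**, 2095–2119.

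WALKER, S. and HJORT, N.L. (2001). On Bayesian consistency. *J. R. Stat. Soc. Ser. B* **63**, 811–821.

WENDLAND, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

YU, K. and MOYEED, R.A. (2001). Bayesian quantile regression. *Statist. Probab. Lett.* **54**, 437–447.

ZOU, H. and YUAN, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* **36**, 1108–1126.
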